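\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Tt}{\mathsf{T}}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Near-optimality of tangential moment matching for generic multi-input multi-output systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-sided projection of stable linear systems with several inputs and outputs onto tangential rational Krylov subspaces. Under rank conditions which hold for almost all systems of sufficiently large order, it is shown that expansion points and directions exist for which the reduced system is stable, has order at most $r$, and has an $\mathcal H_\infty$ error of at most $2\varepsilon_r+\eta$. Here $\varepsilon_r$ is the optimal error for order $r$ and $\eta>0$ is arbitrary. In particular, the error bound of balanced truncation is attained up to $\eta$. The expansion points lie arbitrarily close to the closed right half-plane on the Riemann sphere, and the factor two is sharp. With a feedthrough term the same bound is reached with points in the open right half-plane. The proof is not constructive. An example shows that all $\mathcal H_2$-stationary expansion points can lose a factor exponential in $r$.
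\end{abstract}

\section{Introduction}\label{sec:intro}
Let a stable and minimal linear time invariant system
\begin{equation}\label{eq:lti}
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)
\end{equation}
with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$ be given. Its transfer function $G(s)=C(sI-A)^{-1}B$ is to be approximated by one of order at most $r$, where $1\le r<n$.

Balanced truncation solves this task with two guarantees, stability and an a priori error bound. Moment matching requires only shifted linear solves, but in general it offers neither guarantee \cite{Ant05}. Bertram and Faßbender \cite{BF20}, following Opmeer \cite{Opm12}, linked the two approaches. Balancing with gramians obtained by Runge-Kutta quadrature is a moment matching method, provided that no singular values are discarded. The guarantees of balanced truncation, however, concern exact gramians followed by a truncation, and truncation breaks the link.

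We ask whether moment matching can deliver these guarantees by itself, through the choice of its expansion points. Under rank conditions which hold generically for large $n$, the answer is positive for any number of inputs and outputs. Up to an arbitrarily small additive term, the error can even be kept below twice the error of the best stable reduced system of order $r$ (Theorem~\ref{thm:main}). The factor does not depend on $n$, $r$, $m$ or $p$, and no symmetry, dissipativity or gap in the Hankel singular values is assumed. We prove that the points exist. We do not give an efficient method to find them.

\subsection{Balanced truncation and the optimal error}
Let $\sigma_1\ge\dots\ge\sigma_n>0$ be the Hankel singular values of \eqref{eq:lti}. If $\sigma_r>\sigma_{r+1}$, balanced truncation to order $r$ is stable and has an $\mathcal H_\infty$ error of at most $2\sum_{j>r}\sigma_j$. Our benchmark is
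\[
\varepsilon_r=\inf_R\|G-R\|_\infty ,
\]
where $R$ ranges over all real, stable, proper rational functions of McMillan degree at most $r$. Glover \cite[Sec.~9]{Glo84} proved
\begin{equation}\label{eq:glover}
\sigma_{r+1}\le\varepsilon_r\le\sum_{j>r}\sigma_j .
\end{equation}
So $2\varepsilon_r$ never exceeds the error bound of balanced truncation.

\subsection{Tangential rational interpolation}\label{sec:tang}
Take distinct expansion points $s_1,\dots,s_k,t_1,\dots,t_k\in\CC\setminus\sigma(A)$ and directions $b_i\in\CC^m$, $c_j\in\CC^p$. Let $V$ have the columns $(s_iI-A)^{-1}Bb_i$ and let $W^\Tt$ have the rows $c_j^\Tt C(t_jI-A)^{-1}$. If $W^\Tt V$ is nonsingular, we call
\begin{equation}\label{eq:krylov}
\hat G(s)=CV(sW^\Tt V-W^\Tt AV)^{-1}W^\Tt B
\end{equation}
a \emph{Krylov model} of $(A,B,C)$ of order $k$. For $k=0$ it is the zero function. It is stable if all eigenvalues of the pencil in \eqref{eq:krylov} have negative real part. If no expansion point is such an eigenvalue, then
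\[
\hat G(s_i)b_i=G(s_i)b_i,\qquad c_j^\Tt\hat G(t_j)=c_j^\Tt G(t_j),
\]
see \cite{GVV04}. The model can be assembled from these samples alone \cite{MA07}.

The model \eqref{eq:krylov} agrees with $G$ at infinity. We also allow a finite reference point. For $s_0\in(0,\infty]$ put
\[
B_*=\begin{cases}B,&s_0=\infty,\\ (s_0I-A)^{-1}B,&s_0<\infty,\end{cases}
\qquad G_*(s)=C(sI-A)^{-1}B_* .
\]
For finite $s_0$ we have $G(s)=G(s_0)+(s_0-s)G_*(s)$, so reducing $G_*$ gives a model of $G$ with a feedthrough term. Our rank conditions are the following.
\begin{itemize}
\item[(A1)] $\rank B=m$, $\rank C=p$, $n\ge r+\min(m,p)$, and $G_*$ has normal rank $\min(m,p)$.
\item[(A2)] If $m=p$, then $CB_*$ and all $G_*(s)$, $s\notin\sigma(A)$, have rank at least $m-1$, and $\det(G-R)\not\equiv0$ for every proper rational $R$ of degree at most $r$.
\end{itemize}
For $m\neq p$ only (A1) is needed. For $m=p=1$ both conditions follow from $r<n$. For $m=p$ they hold for almost all systems with $n\ge4mr+2m^2$, see Lemma~\ref{lem:generic}.

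The location of the expansion points matters. If they may lie anywhere, including among the poles of $G$, then almost every scalar reduced system is an interpolant \cite{GVV03}. We want them in or next to the closed right half-plane, where every stable transfer function can be evaluated.

\subsection{Organization of paper}
In Section~\ref{sec:weighted} we attach an interpolation operator to a frequency weighted gramian and determine the weight and the reduced poles by a fixed point argument. In Section~\ref{sec:main} the resulting interpolants are turned into Krylov models and the main theorem is proven. Related work and the origins of the techniques are discussed in Section~\ref{sec:connect}. Section~\ref{sec:examples} contains three examples.

\section{Interpolation from weighted gramians}\label{sec:weighted}
We work on the open unit disc $\DD$ and return to continuous time in Section~\ref{sec:theorem}. Until then $(A,B,C)$ is a real minimal triple with spectral radius $\rho(A)<1$, and
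\[
F(z)=D+zH(z),\qquad H(z)=C(I-zA)^{-1}B
\]
with a real matrix $D$. A function is called real if its Taylor coefficients are real. Integrals are taken over the unit circle with normalized arc length, and $\|\cdot\|_\infty$ is the maximum of the spectral norm there.

Fix a real rational $F_0$ of degree at most $r$ without poles in $\overline\DD$, and a number $\gamma>2\varepsilon$, where $\varepsilon=\|F-F_0\|_\infty$. We pad a realization of $F_0$ and perturb it slightly, keeping $\gamma>2\varepsilon$. Thus we may assume that
\[
F_0(z)=D_0+zC_0X_0(z),\qquad X_0(z)=(I-zA_0)^{-1}B_0,
\]
where $(A_0,B_0)$ is real and controllable of order $r$ and $A_0$ has distinct eigenvalues $\mu_1,\dots,\mu_r\in\DD$. Choose $\delta\in(0,\frac12)$ with
\begin{equation}\label{eq:delta}
2\varepsilon<\gamma\sqrt{1-2\delta}.
\end{equation}

\subsection{The interpolation operator}
Let $H^2$ be the Hardy space of $1\times m$ row functions. Operators on $H^2$ are applied to matrix functions row by row. A rational $m\times m$ function $\Phi$ is \emph{inner} if it is analytic on $\overline\DD$ and unitary on the circle. We use the following standard facts, see \cite{SNF70,HOP06}.

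The space $\K(\Phi)=H^2\ominus H^2\Phi$ has dimension $\deg\Phi$, which is also the number of zeros of $\det\Phi$ in $\DD$. These spaces are exactly the finite-dimensional subspaces invariant under the backward shift $f\mapsto(f-f(0))/z$. If such a space has a real basis, $\Phi$ can be chosen real. Moreover
\begin{equation}\label{eq:split}
\K(\Phi)\subset\K(z\Phi)=\CC^{1\times m}\oplus z\K(\Phi),
\end{equation}
and a matrix function with rows in $\K(z\Phi)$ is rational of degree at most $\deg\Phi$.

A \emph{weight} is a continuous, positive definite $m\times m$ function $w$ on the circle with $w(\bar z)=\overline{w(z)}$ and $\int\tr w=1$. For row or matrix functions put
\[
\|E\|_w^2=\int\tr(EwE^\Hh),\qquad\text{so that}\qquad\|E\|_w\le\|E\|_\infty .
\]
In this inner product the Gram matrix of the rows of $X_0$ is a frequency weighted controllability gramian of $(A_0,B_0)$.

Let $\Phi$ be real and inner, and let $Q$ be the $w$-orthogonal projector of $H^2$ onto $\K(\Phi)$. For $M=\sum_jM_jz^j$ analytic on $\overline\DD$ define
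\begin{equation}\label{eq:defI}
Sf=z\,Qf,\qquad \I M=\sum_{j\ge0}S^jM_j ,
\end{equation}
where $M_j$ is read as a constant function. The operator $S$ is a contraction for $\|\cdot\|_w$, so the series converges. Both $S$ and $\I$ map real functions to real functions.

\begin{lemma}\label{lem:I}
\begin{itemize}
\item[(a)] The rows of $\I M$ lie in $\K(z\Phi)$ and $(\I M)(0)=M(0)$. If the rows of $M$ lie in $\K(z\Phi)$, then $\I M=M$.
\item[(b)] If $\K(\Phi)$ contains the rows of $X_0$, then $\|F-\I F\|_w\le2\varepsilon$.
\item[(c)] The restriction of $S$ to $\K(z\Phi)$ has spectral radius less than one.
\item[(d)] Let a sequence of weights converge uniformly to $w$, and let the unweighted orthogonal projectors onto $\K(\Phi_l)$ converge strongly to the one onto $\K(\Phi)$. Then the corresponding functions $\I F$ converge in $H^2$ to the one for $w$ and $\Phi$.
\end{itemize}
\end{lemma}
\begin{proof}
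(a) The range of $S$ is $z\K(\Phi)$, which gives the first two claims. By \eqref{eq:split} every $f\in\K(z\Phi)$ satisfies $f=f(0)+Sf^{(1)}$, where the backward shift $f^{(1)}$ of $f$ lies in $\K(\Phi)$. We iterate this identity. The iterated backward shifts tend to zero in $H^2$, so $f=\I f$.

(b) The $a$th row of $\I M$ is $\sum_bM_{ab}(S)e_b^\Tt$, and $\sum_b\|e_b^\Tt\|_w^2=1$. The matrix form of von Neumann's inequality, a consequence of the unitary dilation theorem \cite{SNF70}, states that the operator matrix $[M_{ab}(S)]$ has norm at most $\|M\|_\infty$. Hence $\|\I M\|_w\le\|M\|_\infty$. By (a) we have $F-\I F=M-\I M$ for $M=F-F_0$.

(c) If $Sf=\zeta f$ with $|\zeta|=1$, then $\|Qf\|_w=\|f\|_w$. So $Qf=f$ and $zf=\zeta f$, which forces $f=0$.

(d) Let $P$ be the unweighted projector and let $T_wf$ be the analytic part of $fw$. Then $Q=(PT_wP+I-P)^{-1}PT_w$. Along the sequence the operators in parentheses are uniformly positive definite and converge strongly. So $Q$ and every power of $S$ converge strongly. These powers are uniformly bounded and the Taylor coefficients of $F$ decay geometrically.
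\end{proof}

The next lemma shows that $\I$ interpolates. Its bounds do not depend on $\Phi$, which will allow us to pass to a limit.

\begin{lemma}\label{lem:remainder}
Let $w\ge\frac\delta mI$. Let the $m$ rows of $\Pi$ form a $w$-orthonormal basis of the $w$-orthogonal complement of $\K(\Phi)$ in $\K(z\Phi)$. Then
\[
F-\I F=zY\Pi
\]
with $Y$ analytic in $\DD$. Moreover, $\Xi=\Phi\Pi^\Hh$ extends analytically from the circle to $\DD$, is invertible there, and
\begin{equation}\label{eq:Xi}
\|\Pi\|_{H^2}^2=\|\Xi\|_{H^2}^2\le m^2/\delta,\qquad\|\Xi^{-1}\|_{H^2}=1 .
\end{equation}
\end{lemma}
\begin{proof}
Every $f\in\K(z\Phi)$ can be written as $f=Qf+c(f)\Pi$ with a constant row $c(f)$. Thus
\begin{equation}\label{eq:step}
zf=Sf+z\,c(f)\Pi,\qquad\|f\|_w^2=\|Sf\|_w^2+\|c(f)\|_2^2 .
\end{equation}
Induction gives $z^jf-S^jf=z\sum_{i<j}z^{j-1-i}c(S^if)\Pi$. Applying this to the rows of the Taylor coefficients of $F$ and summing over $j$ proves the first claim.

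As $S^if\to0$ geometrically, \eqref{eq:step} also yields
\[
f=\sum_{i\ge0}\bar z^{\,i}c(S^if)\,\Pi\quad\text{on the circle},\qquad\sum_{i\ge0}\|c(S^if)\|_2^2=\|f\|_w^2 .
\]
The rows of $\Phi$ lie in $\K(z\Phi)$. Therefore $\Phi=\Psi^\Hh\Pi$ with an analytic $\Psi$ and $\|\Psi\|_{H^2}=\|\Phi\|_w=1$. The rows of $\Pi$ are orthogonal to $zH^2\Phi$ in the unweighted sense, so $\Xi$ is analytic. From $\Pi=\Xi^\Hh\Phi$ we get $\Xi\Psi=I$. Finally $\frac\delta m\|\Pi\|_{H^2}^2\le\|\Pi\|_w^2=m$.
\end{proof}

\subsection{Choice of the weight}
Lemma~\ref{lem:I}(b) bounds only a weighted mean of the error. We therefore look for a weight which is concentrated where the error of its own interpolant is largest.

Take a uniformly dense sequence of weights $\tilde w_j$ and put $w_j=(1-\delta)\tilde w_j+\frac\delta mI$. Weights can be concentrated at a conjugate pair of points and along leading right singular vectors there. Hence
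\begin{equation}\label{eq:dense}
\sup_j\|E\|_{w_j}^2\ge(1-\delta)\|E\|_\infty^2
\end{equation}
for every real $E$ analytic on $\overline\DD$.

Let $\Delta_J\subset\R^J$ be the probability simplex and $w(\alpha)=\sum_{j\le J}\alpha_jw_j$ for $\alpha\in\Delta_J$. Following Nash \cite{Nas51} define $N(\alpha,E)\in\Delta_J$ by
\[
N_j(\alpha,E)=\frac{\alpha_j+g_j}{1+\sum_lg_l},\qquad g_j=\max\bigl\{0,\|E\|_{w_j}^2-\|E\|_{w(\alpha)}^2\bigr\}.
\]
Then
\begin{equation}\label{eq:nash}
N(\alpha,E)=\alpha\quad\Longrightarrow\quad\|E\|_{w_j}\le\|E\|_{w(\alpha)}\ \text{ for all }j\le J .
\end{equation}
Indeed, otherwise $\alpha_j=g_j/\sum_lg_l$. Every $\|E\|_{w_j}^2$ with $\alpha_j>0$ would then exceed the mean $\sum_l\alpha_l\|E\|_{w_l}^2$.

Let $\Theta_0$ be a real inner function such that $\K(\Theta_0)$ is the row span of $X_0$. With $\Phi=\Theta_0$ we obtain $r$ right interpolation conditions, for any $m$ and $p$.

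\begin{lemma}\label{lem:onesided}
There are $Z\in\R^{r\times r}$ and $L\in\R^{m\times r}$ with $\rho(Z)<1$ and $I-A_0Z=B_0L$ such that the solution $V$ of $V-AVZ=BL$ satisfies $\|H-CVX_0\|_\infty<\gamma$.
\end{lemma}
\begin{proof}
Let $E(\alpha)=F-\I F$ for $\Phi=\Theta_0$ and the weight $w(\alpha)$. All these functions lie in one finite-dimensional real space which does not depend on $J$. By \eqref{eq:dense} and compactness of its unit sphere there is a $J$ such that
\[
\max_{j\le J}\|E\|_{w_j}^2\ge(1-2\delta)\|E\|_\infty^2
\]
on this space. By Brouwer's theorem $\alpha\mapsto N(\alpha,E(\alpha))$ has a fixed point. For it, \eqref{eq:nash}, Lemma~\ref{lem:I}(b) and \eqref{eq:delta} give $\|E(\alpha)\|_\infty<\gamma$.

The rows of $zX_0$ are a basis of the range of $S$. Define $L$ and $Z$ by $S(I_m)=L\,zX_0$ and $S(zX_0)=Z\,zX_0$. Then $\rho(Z)<1$ by Lemma~\ref{lem:I}(c), and \eqref{eq:defI} reads
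\[
\I F=D+zCVX_0,\qquad V=\sum_{j\ge0}A^jBLZ^j .
\]
In the same way $\I(zX_0)=zX_0$ gives $\sum_jA_0^jB_0LZ^j=I$, hence $I-A_0Z=B_0L$.
\end{proof}

\subsection{Choice of the poles}
If $p>m$, the error has left null vectors at every point, and Lemma~\ref{lem:onesided} will suffice. In this subsection let $m=p$. Then the determinant of the error needs $r$ further zeros, and the poles have to move. We interpolate in a space of twice the dimension which contains the rows of $X_0$. The space is chosen so that the interpolant uses only half of its poles.

Let $\mathcal B$ be the set of real inner functions of degree at most $r$. These are the functions $\mathsf d+z\mathsf c(I-z\mathsf a)^{-1}\mathsf b$ with $\left[\begin{smallmatrix}\mathsf a&\mathsf b\\ \mathsf c&\mathsf d\end{smallmatrix}\right]\in O(r+m)$, and minimal orthogonal realizations are unique up to orthogonal similarity \cite{HOP06}. So $\mathcal B$ is compact with respect to convergence of Taylor coefficients, and its first $2r+1$ coefficients embed it as a semialgebraic set. All its elements have the same $H^2$ norm, so this convergence is convergence in $H^2$. It implies strong convergence of the multiplication operators and of the projectors onto $\K(\Theta)$. The functions of degree exactly $j$ form a smooth manifold of dimension
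\begin{equation}\label{eq:dimB}
\dim O(j+m)-\dim O(j)=jm+\dim O(m),
\end{equation}
and those of degree $r$ form an open subset of $\mathcal B$.

Let $\mathcal U$ be the manifold of tuples $U=(U_1,\dots,U_r)$ of lines $U_i=\spa\{u_i\}\subset\CC^m$ with $U_j=\overline{U_i}$ whenever $\mu_j=\overline{\mu_i}$. It is a product of real and complex projective spaces, of real dimension $r(m-1)$. The rows
\[
\kappa_i(z)=\frac{u_i^\Hh}{1-\overline{\mu_i}z}
\]
span a space $\K(\Theta_U)$ with a real inner $\Theta_U$ of degree $r$, and
\[
H^2\Theta_U=\{f\in H^2\mid f(\mu_i)u_i=0\text{ for all }i\}.
\]
Diagonalizing $A_0$ shows that $\K(\Theta_0)$ is of this form. We denote its directions by $d_1,\dots,d_r$.

To $(\Theta,U)\in\mathcal B\times\mathcal U$ we attach the space
\begin{equation}\label{eq:bigspace}
\K(\Theta_U\Theta)=\K(\Theta)\oplus\spa\{\kappa_1\Theta,\dots,\kappa_r\Theta\}.
\end{equation}
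Its projector is strongly continuous in $(\Theta,U)$. The space is invariant under the free action $(\Theta,U)\mapsto(T\Theta,TU)$ of $T\in O(m)$. Put
\[
\mathcal N=(\mathcal B\times\mathcal U)/O(m),\qquad q=r(2m-1).
\]
We define a real vector bundle $\xi$ over $\mathcal N$ with fibre
\[
\bigoplus_i\ (\mathbb F_i^m/U_i)\oplus\operatorname{Hom}_{\mathbb F_i}(U_i,\mathbb F_i^m).
\]
The sum has one term with $\mathbb F_i=\R$ for each real $\mu_i$, where $U_i$ is read as a real line, and one term with $\mathbb F_i=\CC$ for each conjugate pair. The group acts on $\mathbb F_i^m/U_i$ and on $U_i$, but not on the target of the homomorphisms. The rank of $\xi$ is $q$.

\begin{lemma}\label{lem:top}
Let $\chi(\cdot,\alpha)$, $\alpha\in\Delta_J$, be a continuous family of sections of $\xi$, and let $\nu\colon\mathcal N\times\Delta_J\to\Delta_J$ be continuous. Then $\chi(x,\alpha)=0$ and $\nu(x,\alpha)=\alpha$ for some $(x,\alpha)$.
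\end{lemma}
\begin{proof}
The space $\mathcal N$ is compact and semialgebraic of dimension $q$, so it can be triangulated \cite{BCR98}. The part with $\deg\Theta=r$ is an open $q$-manifold. By \eqref{eq:dimB} the remainder has dimension at most $q-m$. For $m\ge2$ every $(q-1)$-simplex is therefore a face of exactly two $q$-simplices. The same holds for $m=1$. In that case, by the Carath\'eodory--Schur theorem, the first $r+1$ Taylor coefficients map $\mathcal B$ homeomorphically onto the boundary of a symmetric convex body in $\R^{r+1}$, so $\mathcal N\cong\R P^r$. In both cases the sum $[\mathcal N]$ of all $q$-simplices is a cycle modulo $2$.

We evaluate the mod $2$ Euler class $e(\xi)$, that is, the top Stiefel--Whitney class \cite{MS74}, on this cycle. Consider the section with components
\begin{equation}\label{eq:model}
\Theta(\mu_i)d_i\bmod U_i,\qquad u_i\mapsto\Theta(\mu_i)^\Hh u_i .
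\end{equation}
At a zero, $\Theta(\mu_i)d_i$ lies in $U_i$ and is orthogonal to $U_i$. So it vanishes for all $i$. Then $\Theta\Theta_0^{-1}$ is inner of degree zero, and we may take $\Theta=\Theta_0$. The zeros of $\det\Theta_0$ are simple, so $U_i=\ker\Theta_0(\mu_i)^\Hh$. Thus \eqref{eq:model} has exactly one zero in $\mathcal N$, and it lies in the manifold part.

This zero is nondegenerate. A tangent vector in the kernel of the derivative satisfies
\[
\dot\Theta(\mu_i)d_i\in U_i,\qquad\dot\Theta(\mu_i)^\Hh u_i+\Theta_0(\mu_i)^\Hh\dot u_i=0 .
\]
Multiplying the second equation by $d_i^\Hh$ and using the first gives $\dot\Theta(\mu_i)d_i=0$. Hence $\dot\Theta\Theta_0^{-1}$ is analytic on $\overline\DD$. It is skew-Hermitian on the circle and therefore constant. After subtracting a tangent vector of the $O(m)$-orbit we have $\dot\Theta=0$, and then $\dot u_i\in U_i$. So the kernel is trivial. It follows that $\langle e(\xi),[\mathcal N]\rangle=1$.

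Now let $\mathbb B\subset\R^J$ be the closed ball of radius $2$ about the origin. Extend $\chi$ and $\nu$ to $\mathcal N\times\mathbb B$ by a retraction of $\mathbb B$ onto $\Delta_J$. If the claim were false, the section $(\chi,\alpha-\nu)$ of $\xi\oplus\R^J$ would have no zero. On $\mathcal N\times\partial\mathbb B$ it is joined to $(0,\alpha)$ by the zero-free homotopy $(\lambda\chi,\alpha-\lambda\nu)$, $0\le\lambda\le1$. So the Euler class relative to $(0,\alpha)$ would vanish. But this class is the cross product of $e(\xi)$ with the generator of $H^J(\mathbb B,\partial\mathbb B;\mathbb Z_2)$, which is nonzero by the K\"unneth formula.
\end{proof}

\begin{lemma}\label{lem:square}
Let $m=p$. There is a real rational function $\hat F=D+z\hat H$ of degree $k\le r$ without poles in $\overline\DD$ such that $\|F-\hat F\|_\infty<\gamma$ and $\det(H-\hat H)$ either vanishes identically or has at least $r+k$ zeros in $\DD$, counted with multiplicity.
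\end{lemma}
\begin{proof}
For $(\Theta,U)$ and $\alpha\in\Delta_J$ let $\I$ belong to $\Phi=\Theta_U\Theta$ and $w(\alpha)$. Put $\nu=N(\alpha,F-\I F)$ and let $\chi$ have the components
\[
\Theta(\mu_i)d_i\bmod U_i,\qquad u_i\mapsto\int(\I F)\,(z\kappa_i\Theta)^\Hh .
\]
The second map is linear in $u_i$, real for real $\mu_i$ and $u_i$, and compatible with the group action. By Lemma~\ref{lem:I}(d) both $\chi$ and $\nu$ are continuous.

Consider a point given by Lemma~\ref{lem:top}. The first components of $\chi$ vanish, so $\Phi(\mu_i)d_i=0$ for all $i$. This means $\K(\Theta_0)\subset\K(\Phi)$. The second components vanish, so by \eqref{eq:split} and \eqref{eq:bigspace} the rows of $\I F$ lie in $\K(z\Theta)$. We mark the objects at this point with the index $J$ and write $\hat F_J=\I F$. Lemma~\ref{lem:I}(b) and \eqref{eq:nash} give
\begin{equation}\label{eq:boundJ}
\|F-\hat F_J\|_{w_j}\le2\varepsilon\qquad\text{for }j\le J .
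\end{equation}

Now let $J\to\infty$. Along a subsequence, $\Theta_J\to\Theta$ and $\Theta_{U_J}\to\Theta'$ in $\mathcal B$. As $\det\Theta'$ vanishes at every $\mu_i$, the $H^2$ limit $\Phi=\Theta'\Theta$ of $\Phi_J$ has degree $r+\deg\Theta$. By \eqref{eq:boundJ} and \eqref{eq:Xi} we may also assume that $\hat F_J$, $\Pi_J$, $\Xi_J$ and $\Xi_J^{-1}$ converge weakly in $H^2$, hence locally uniformly in $\DD$. Their limits are denoted by $\hat F$, $\Pi$, $\Xi$ and $\Xi^{-1}$.

The function $\hat F$ is real, satisfies $\hat F(0)=D$, and has its rows in $\K(z\Theta)$. So it is rational of degree $k\le\deg\Theta$. By weak lower semicontinuity it satisfies \eqref{eq:boundJ} for all $j$. Then \eqref{eq:dense} and \eqref{eq:delta} give $\|F-\hat F\|_\infty<\gamma$.

The rows of $\Pi$ lie in $\K(z\Phi)$. Since $\Phi_J$ converges in norm, $\Xi=\Phi\Pi^\Hh$ holds on the circle. Thus $\Xi$ and $\Xi^{-1}$ are rational and have finite $H^2$ norm, so both are analytic on $\overline\DD$. By the argument principle $\det\Pi$, which equals $\overline{\det\Xi}\,\det\Phi$ on the circle, has exactly $\deg\Phi\ge r+k$ zeros in $\DD$. By Lemma~\ref{lem:remainder}, $\det\Pi_J$ divides $\det\bigl((F-\hat F_J)/z\bigr)$. Hurwitz's theorem concludes the proof.
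\end{proof}

\section{Near-optimal moment matching}\label{sec:main}
With several inputs and outputs, a function which satisfies $2k$ tangential conditions need not be a Krylov model, because $W^\Tt V$ may be singular. We remove this degeneracy by a small perturbation of the reduced system. The original system is not changed.

\subsection{The spaces spanned by the tangential Krylov vectors}
On the disc, a Krylov model has the form
\[
\hat H(z)=CV(W^\Tt V-zW^\Tt AV)^{-1}W^\Tt B
\]
with nonsingular $W^\Tt V$. Here $V$ has the columns $v_i=(I-\zeta_iA)^{-1}Bb_i$ and $W^\Tt$ has the rows $y_j=c_j^\Tt C(I-\tau_jA)^{-1}$. We call it \emph{admissible} if its order is at most $r$, the nodes $\zeta_i,\tau_j$ are distinct points of $\DD\setminus\{0\}$, the pencil is nonsingular on $\overline\DD$, $\hat H$ is real, and $\|H-\hat H\|_\infty<\gamma$.

In the next two proofs dimensions are complex, and all exceptional sets are constructible, that is, projections of sets given by polynomial equations and inequations. A constructible subset of $\CC^N$ of dimension less than $N$ lies in an algebraic hypersurface. It is therefore avoided by a dense set of real points.

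\begin{lemma}\label{lem:gensquare}
Let $m=p$ and $\rank H(z)\ge m-1$ in $\DD$. Assume $\det(F-R)\not\equiv0$ for every rational $R$ of degree at most $r$ without poles in $\overline\DD$. Then an admissible Krylov model exists.
\end{lemma}
\begin{proof}
Take $\hat H(z)=\hat C(I-z\hat A)^{-1}\hat B$ from Lemma~\ref{lem:square}, with a real minimal realization of order $k$. For $k=0$ we are done. Otherwise $\det(H-\hat H)$ is not identically zero and has at least $2k$ zeros in $\DD$. This persists under small perturbations of $(\hat A,\hat B,\hat C)$, as do $\rho(\hat A)<1$ and the error bound. Note that $\det H\not\equiv0$, as the choice $R=D$ shows.

For an arbitrary complex triple $(\hat A,\hat B,\hat C)$ call $(\zeta,b)$ a null pair if $I-\zeta A$ and $I-\zeta\hat A$ are nonsingular, $\rank H(\zeta)\ge m-1$, $b\ne0$ and $(H-\hat H)(\zeta)b=0$. Put $\hat v=(I-\zeta\hat A)^{-1}\hat Bb$. We claim that, outside a set of triples of lower dimension, any $k$ or fewer null pairs with distinct nodes have independent vectors $\hat v$.

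Consider a minimal dependent family $(\zeta_i,b_i)$, $i=0,\dots,a$, with $a<k$. Scale the $b_i$ so that $\sum_i\hat v_i=0$. We count the dimension of the set of all such families together with their triples.
\begin{enumerate}
\item The family has $(a+1)(m+1)$ parameters and satisfies $\sum_iH(\zeta_i)b_i=\hat C\sum_i\hat v_i=0$. This has codimension at least $m$. Indeed, either $H(\zeta_0)$ is nonsingular, or it has rank $m-1$ and $\zeta_0$ lies in a finite set.
\item For a fixed family, $\sum_i\hat v_i=0$ has codimension $k$ in $(\hat A,\hat B)$. To see this put $x_i=\left[\begin{smallmatrix}\zeta_i\hat v_i\\ b_i\end{smallmatrix}\right]$. The derivative in the direction $[\dot A,\dot B]$ is $\sum_i(I-\zeta_i\hat A)^{-1}[\dot A,\dot B]x_i$, which is surjective if the $x_i$ are independent. As $[\hat A,\hat B]x_i=\hat v_i$, minimality leaves only the relation $\sum_ix_i=0$. For $a=0$ it contradicts $b_0\ne0$. For $a\ge1$ it gives the second relation $\sum_i\zeta_i\hat v_i=0$, which contradicts minimality.
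\item The equations $\hat C\hat v_i=H(\zeta_i)b_i$, $i=1,\dots,a$, have codimension $am$ in $\hat C$.
\end{enumerate}
So the dimension exceeds that of the space of triples by at most
\begin{equation}\label{eq:count}
(a+1)(m+1)-m-k-am=a+1-k\le0 .
\end{equation}
The $b_i$ can still be scaled by a common factor, so the projection to the triples has fibres of dimension at least one. This proves the claim. By transposition the same holds for left null pairs $(\tau,c)$ and the rows $\hat y=c^\Tt\hat C(I-\tau\hat A)^{-1}$.

Put $E=H-\hat H$. Where $\hat v\ne0$, the vector $E(\zeta)b$ depends submersively on $\hat C$. By Sard's theorem, for a generic triple the map $(\dot\zeta,\dot b)\mapsto\dot\zeta E'(\zeta)b+E(\zeta)\dot b$ is surjective at every null pair. This says that $\zeta$ is a simple zero of $\det E$. Also $E(0)=H(0)-\hat C\hat B$ is generically nonsingular, since $\rank H(0)\ge m-1$.

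After a small real perturbation we thus have $2k$ distinct nonzero zeros in $\DD$. Use $k$ of them as right nodes and the others as left nodes, with null vectors as directions. The matrices $\hat V$ and $\hat W^\Tt$ formed from the $\hat v_i$ and $\hat y_j$ are nonsingular. The identities
\begin{align*}
(\tau_j-\zeta_i)\,y_jv_i&=c_j^\Tt\bigl(\tau_jH(\tau_j)-\zeta_iH(\zeta_i)\bigr)b_i,&y_jB&=c_j^\Tt H(\tau_j),\\
(\tau_j-\zeta_i)\,y_jAv_i&=c_j^\Tt\bigl(H(\tau_j)-H(\zeta_i)\bigr)b_i,&Cv_i&=H(\zeta_i)b_i
\end{align*}
hold for both systems with the same right-hand sides. Hence $W^\Tt V=\hat W^\Tt\hat V$, $W^\Tt AV=\hat W^\Tt\hat A\hat V$, $W^\Tt B=\hat W^\Tt\hat B$ and $CV=\hat C\hat V$. So the Krylov model exists and is equivalent to $(\hat A,\hat B,\hat C)$.
\end{proof}

\begin{lemma}\label{lem:genrect}
Let $m\ne p$, $\rank B=m$, $\rank C=p$ and $n\ge r+\min(m,p)$, and let $H$ have normal rank $\min(m,p)$. Then an admissible Krylov model of order $r$ exists.
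\end{lemma}
\begin{proof}
By transposition we may assume $p>m$. Perturb $Z$ from Lemma~\ref{lem:onesided} so that its eigenvalues are distinct and nonzero. The solution $\hat V$ of $\hat V-A_0\hat VZ=B_0L$ stays close to $I$. So the triple $(A_0,B_0,CV\hat V^{-1})$ still has error less than $\gamma$. It is similar to the member with $\hat B=\hat V^{-1}B_0$ of the family
\begin{equation}\label{eq:family}
\bigl((I-\hat BL)Z^{-1},\ \hat B,\ CV\bigr),\qquad V-AVZ=BL,
\end{equation}
with parameters $(Z,L,\hat B)$. If
\begin{equation}\label{eq:Wcond}
W^\Tt(B-V\hat B)=0\quad\text{and}\quad\det(W^\Tt V)\neq0,
\end{equation}
then $AV=(V-BL)Z^{-1}$ shows that projection with $V$ and $W$ produces \eqref{eq:family}. So it suffices to find tangential Krylov rows with \eqref{eq:Wcond} for generic parameters. Up to a similarity transformation we may take $Z=\diag(\zeta_1,\dots,\zeta_r)$ and $L=[b_1,\dots,b_r]$, so that $V=[v_1,\dots,v_r]$.

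Choose $\Gamma\in\R^{(m+1)\times p}$ such that $C'=\Gamma C$ has rank $m+1$, $\Gamma H$ has normal rank $m$, and $(A,C')$ is observable. A generic $\Gamma$ will do. For the last property note that $C$ is injective on each eigenspace of $A$, and that these have dimension at most $m$ by controllability. Fix distinct $\tau_1,\dots,\tau_r\in(0,1)$ with $\rank\Gamma H(\tau_j)=m$. Generic $\zeta_i$ differ from them. For each $j$ there is a nonzero $c_j\in\CC^{m+1}$ such that
\[
y_j=c_j^\Tt C'(I-\tau_jA)^{-1}\quad\text{satisfies}\quad y_j(B-V\hat B)=0,
\]
as these are only $m$ equations. It remains to show that generically the rows $y_jV$ are independent.

Take a minimal dependent subfamily, renumbered as $j=0,\dots,a$ with $a<r$. Scale it so that $y=\sum_jy_j$ satisfies $yV=0$. Then also $yB=0$. The equations $y_jV\hat B=y_jB$, $j=1,\dots,a$, have codimension $am$ in $\hat B$.

First let $y\ne0$. The equation $yB=0$ has codimension $m$ in $(c_0,\dots,c_a)$. By controllability $y(I-\zeta A)^{-1}Bb$ does not vanish identically in $(\zeta,b)$. So $yV=0$ has codimension $r$ in the right nodes and directions. We obtain the count \eqref{eq:count} with $k=r$.

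Now let $y=0$. The matrix with the block rows $C'(I-\tau_jA)^{-1}$, $j=0,\dots,a$, has the same rank as the one with the block rows $C',C'A,\dots,C'A^a$. By observability and $n\ge m+r$ this rank is at least $m+1+a$. So $(c_0,\dots,c_a)$ lies in a space of dimension at most $am$, and the excess dimension is again at most zero.

In both cases the common scaling of the $c_j$ shows that the exceptional parameters form a set of lower dimension.
\end{proof}

\subsection{The error bound}\label{sec:theorem}
From now on $(A,B,C)$ is again the continuous-time system \eqref{eq:lti}.

\begin{theorem}\label{thm:main}
Let \eqref{eq:lti} be stable and minimal. Let $r\ge1$ and $s_0\in(0,\infty]$ be such that (A1) and (A2) hold, and let $\eta>0$.
\begin{itemize}
\item[(a)] If $s_0=\infty$, then for every sufficiently small $h>0$ there is a stable Krylov model $\hat G$ of $(A,B,C)$ of order at most $r$, with real coefficients and with all expansion points in $\{s\mid|1+hs|>1\}$, such that
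\begin{equation}\label{eq:main}
\|G-\hat G\|_\infty\le2\varepsilon_r+\eta\le2\sum_{j>r}\sigma_j+\eta .
\end{equation}
\item[(b)] If $s_0<\infty$, then there is a stable Krylov model $\hat G_*$ of $(A,B_*,C)$ of order at most $r$, with real coefficients and with all expansion points in the open right half-plane, such that $\hat G(s)=G(s_0)+(s_0-s)\hat G_*(s)$ satisfies \eqref{eq:main}.
\end{itemize}
Here ``real coefficients'' refers to the transfer function. The bases $V$ and $W$ may be complex.
\end{theorem}
\begin{proof}
Put $\gamma=2\varepsilon_r+\eta$. Choose a real, stable, proper $R$ of degree at most $r$ with $\|G-R\|_\infty<\gamma/2$. The second inequality in \eqref{eq:main} follows from \eqref{eq:glover}.

(a) As $h\downarrow0$, the compact subsets $\{|1+hs|\ge1\}\cup\{\infty\}$ of the Riemann sphere decrease to the closed right half-plane together with $\infty$. For small $h$ they therefore contain no pole of $G$ or $R$, and $\|G(s)-R(s)\|_2<\gamma/2$ holds on them. Substitute $z=1/(1+hs)$. Then $R$ becomes a function $F_0$ as in Section~\ref{sec:weighted}, and $G$ becomes
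\[
F(z)=zC(I-zA_{\rm d})^{-1}B_{\rm d},\qquad A_{\rm d}=I+hA,\quad B_{\rm d}=hB .
\]
We have $H(z)=(1+hs)G(s)$ and $H(0)=hCB$. So (A1) and (A2) give the hypotheses of Lemma~\ref{lem:gensquare} or Lemma~\ref{lem:genrect}, and an admissible Krylov model exists. Its Krylov vectors are multiples of those in Section~\ref{sec:tang}, and projection commutes with $A\mapsto I+hA$. The eigenvalues of the reduced pencil lie in $|1+hs|<1$, so the model is stable. The error bound follows from the maximum principle.

(b) Substitute $z=(s_0-s)/(s_0+s)$, which maps the open right half-plane onto $\DD$. Then $D=G(s_0)$ and
\[
A_{\rm d}=(s_0I-A)^{-1}(s_0I+A),\qquad B_{\rm d}=2s_0(s_0I-A)^{-1}B_*,\qquad H(z)=(s_0+s)G_*(s).
\]
Again an admissible Krylov model exists. Up to scaling, its projection matrices are $V$ and $W^\Tt(s_0I-A)$, where $V$ and $W$ belong to $(A,B_*,C)$ as in Section~\ref{sec:tang}. Since
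\[
W^\Tt(s_0I-A)(I-zA_{\rm d})V=(1+z)\,W^\Tt(sI-A)V,
\]
the matrix $W^\Tt V$ is nonsingular (let $z\to-1$), the model $\hat G_*$ is stable, and $\hat H(z)=(s_0+s)\hat G_*(s)$. Hence $D+z\hat H(z)=\hat G(s)$.
\end{proof}

For $m\ne p$, condition (A1) clearly holds for almost all systems with $n\ge r+\max(m,p)$. The square case needs an argument.

\begin{lemma}\label{lem:generic}
Let $m=p$ and $n\ge4mr+2m^2$, and fix $s_0$. Then almost every stable triple $(A,B,C)$ satisfies (A1) and (A2).
\end{lemma}
\begin{proof}
Condition (A1) is generic. If $\rank B=m$, the maps $C\mapsto CB_*$ and $C\mapsto G_*(s)$ are surjective. The matrices of rank at most $m-2$ have codimension four and $s$ is a single parameter. So the rank conditions in (A2) are generic.

It remains to bound the dimension of the set of functions $G=E+R$ with $\det E\equiv0$ and $\deg R\le r$. Let $E$ have degree $\ell\le n+r$ and put $M=\ell+m$. The Rosenbrock pencil of a minimal realization of $E$ is a singular $M\times M$ pencil with leading coefficient $\diag(I_\ell,0)$. The singular pencils have codimension $M+1$ in $\CC^{2M^2}$ \cite{Wat84}. The matrices of rank $\ell$ form a single equivalence orbit of dimension $M^2-m^2$. So the realizations in question form a set of dimension at most $M^2-M-1+m^2$.

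Subtracting $\ell^2$ for state space transformations leaves fewer than $(2m-1)\ell+2m^2$ parameters for $E$. As $G$ is strictly proper, $R$ adds at most $2mr$. The total is less than
\[
(2m-1)(n+r)+2m^2+2mr\le2mn,
\]
and $2mn$ is the dimension of the set of strictly proper functions of degree $n$.
\end{proof}

\section{Connection to other methods}\label{sec:connect}

\subsection{Runge-Kutta gramian quadrature}
Let $m=p=1$. The expansion points in Theorem~\ref{thm:main}(a) are distinct and nonzero. By \cite[Thm.~3.1]{BF20} and its proof, one step of size one with the tableaus
\[
\Lambda_{\rm c}=\diag(s_1^{-1},\dots,s_k^{-1}),\qquad\Lambda_{\rm o}=\diag(\bar t_1^{\,-1},\dots,\bar t_k^{\,-1})
\]
and positive quadrature weights gives gramian factors which span the ranges of $V$ and $\overline W$. So the approximate balancing transformation of \cite{BF20} can reach \eqref{eq:main} with at most $r$ stages per gramian and without truncation. With several inputs and outputs the same holds under (A1) and (A2) if the stages are started from the vectors $Bb_i$ and $C^\Tt\bar c_j$.

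\subsection{Interpolatory $\mathcal H_\infty$ reduction}
Flagg, Beattie and Gugercin \cite{FBG13} start from $\mathcal H_2$-optimal points and optimize a feedthrough term. They observe errors below those of balanced truncation. Castagnotto, Beattie and Gugercin \cite{CBG16} extend this to tangential interpolation. These methods come without an a priori comparison with $\varepsilon_r$. Trefethen \cite{Tre26} discusses the related observation that good scalar rational approximants often interpolate about twice per pole.

Stability can be enforced in one-sided interpolation by placing the poles at the mirrored expansion points \cite{WP13}. Computable error bounds for Krylov models of strictly dissipative systems are given in \cite{Pan14}. Balanced truncation is reproduced by moment matching with suitable signal generators in \cite{KII23}. To our knowledge none of these works bounds the error of two-sided tangential interpolation by a fixed multiple of the optimum.

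\subsection{Rational Arnoldi approximation and Blaschke products}
Lemma~\ref{lem:I}(b) follows the pattern of the near-optimality proof for rational Arnoldi approximations of matrix functions \cite{BR09,Gue13}, which also controls a weighted mean of the error. Lemma~\ref{lem:remainder} is a matrix form of the Bernstein--Szeg\H{o} construction for orthogonal rational functions, cf.\ \cite{BGHN99}. Moving weight to the places of largest error is the idea behind Lawson's iteration. Fisher and Micchelli \cite{FM80} applied the Borsuk--Ulam theorem to scalar Blaschke products. Lemma~\ref{lem:top} takes its place for matrix inner functions. The lines $U_i$ are needed there because the sum $\K(\Theta)+\K(\Theta_0)$ is discontinuous where the two spaces intersect.

\section{Examples}\label{sec:examples}

\subsection{The factor two is sharp}
Let $g_0$ be scalar, real, stable and strictly proper of degree $r$, with $r$th Hankel singular value larger than $2$. For $\theta>0$ put
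\[
g_\theta(s)=g_0(s)+\frac2{1+\theta s}.
\]
Then $\|g_\theta-(g_0+1)\|_\infty=1$, so $\varepsilon_r\le1$. Suppose that along a sequence $\theta\to0$ there are stable, strictly proper $R_\theta$ of degree at most $r$ with $\|g_\theta-R_\theta\|_\infty\le c<2$. They are uniformly bounded. After normalizing the coefficients, a subsequence of their numerators and denominators converges to polynomials $P$ and $Q\ne0$ with $\deg P\le r-1$ and $\deg Q\le r$.

The function $R=P/Q$ satisfies $|g_0+2-R|\le c$ in the right half-plane. So it is stable, and by \eqref{eq:glover} it has degree $r$. Hence $\deg Q=r$ and $R(\infty)=0$, which gives the contradiction $2\le c$.

For general $m$ and $p$ take $G=g_\theta e_1e_1^\Tt$ and consider the $(1,1)$ entry. Both $\varepsilon_r$ and the best strictly proper error are continuous in $G$. By Lemma~\ref{lem:generic} and the remark before it, $G$ can be approximated by systems of larger order which satisfy (A1) and (A2). So for no $m$, $p$ and $r$ can the factor in front of $\varepsilon_r$ in Theorem~\ref{thm:main}(a) be lowered.

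\subsection{Balanced truncation need not supply the points}
Let $(\sigma_1,\sigma_2,\sigma_3)=(4,3,2)$, $B=C^\Tt=[1,3,3]^\Tt$ and $A_{ij}=-B_iB_j/(\sigma_i+\sigma_j)$. This system is stable and balanced. Its truncation to order one is $1/(s+\frac18)$. Up to a constant factor, the numerator of the error is
\[
1128960\,s^3+17472\,s^2+3320\,s+3 .
\]
As $17472\cdot3320>3\cdot1128960$, all its roots lie in the open left half-plane. The first Markov parameters are $19$ and $1$. So this balanced truncation matches no moment in the closed right half-plane or at infinity.

\subsection{$\mathcal H_2$-stationary points can fail exponentially}
Fix $r$ and $1<\beta<8$. For $0<\theta<1$ put $p_j=\theta^j$ and
\[
G(s)=\sum_{j=0}^r\frac{2\beta^jp_j}{s+p_j}.
\]
Replacing the term $j=0$ by the constant $1$ shows $\sigma_{r+1}\le\varepsilon_r\le1$. So the error bound of balanced truncation is at most $2$, and Theorem~\ref{thm:main} gives an error of at most $2+\eta$. We show that \emph{every} real, stable $\mathcal H_2$-stationary model $\hat G$ of degree $r$ satisfies
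\begin{equation}\label{eq:irka}
|G(0)-\hat G(0)|=2\beta^r+o(1)\qquad(\theta\to0),
\end{equation}
uniformly over these models.

Let $-a_1,\dots,-a_r$ be the poles of $\hat G$. Stationarity means double interpolation at the $a_i$ \cite{GAB08}. The numerator of the error has degree at most $2r$, so
\[
G(s)-\hat G(s)=\frac{c\prod_i(s-a_i)^2}{\prod_j(s+p_j)\prod_i(s+a_i)},\qquad c\ne0 .
\]
The numerator does not vanish at $-p_j$, so $G$ and $\hat G$ have no common pole. The residues at the $-p_j$ are positive. This forces $\prod_i(a_i-p_j)$ to alternate in sign, so we can order $p_j<a_j<p_{j-1}$.

Put $u_j=p_j/a_j$ and $v_j=a_j/p_{j-1}$ for $1\le j\le r$, so that $u_jv_j=\theta$. Put $u_0=v_{r+1}=0$ and $\psi(x)=(1-x)/(1+x)^2$. All poles of the error other than the two neighbours of $-p_j$ differ from it by a factor of at least $1/\theta$. The residue at $-p_j$ therefore gives
\begin{equation}\label{eq:res}
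2\beta^j\psi(u_j)\psi(v_{j+1})=(1+O(\theta))\,\frac{|c|}{u_1\cdots u_j},\qquad j=0,\dots,r .
\end{equation}
On $[0,1]$ we have $\psi\le1$ and $x\psi(x)\le\frac18$. Dividing consecutive equations yields
\[
(1+O(\theta))\,\psi(u_{j-1})\psi(v_j)=\beta\,u_j\psi(u_j)\psi(v_{j+1})\le\frac\beta8<1 .
\]
If $u_{j-1}\to0$, then $v_j$ stays bounded away from zero, and so $u_j=\theta/v_j\to0$. By induction $u_r\to0$. Since $|G(0)-\hat G(0)|=|c|/(u_1\cdots u_r)$, the case $j=r$ of \eqref{eq:res} proves \eqref{eq:irka}.

\section{Conclusion}
Under (A1) and (A2), two-sided tangential moment matching contains stable models whose error exceeds twice the optimal $\mathcal H_\infty$ error by an arbitrarily small amount at most. The guarantees of balanced truncation are thus available, up to this amount, without truncating a singular value decomposition. Neither balanced truncation nor the $\mathcal H_2$ optimality conditions provide suitable expansion points in general.

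Three questions remain open. The first is how to compute such points efficiently, since the fixed point argument starts from a near-optimal approximant. The second is whether (A2) can be dropped. It is used only to turn the function of Lemma~\ref{lem:square} into a projection. The third is whether, with several inputs and outputs and no feedthrough term, the points can always be placed in the closed right half-plane itself.

\end{document}
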